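# Symplectic straightening of subdifferentials of $s$-lower regular functions

Claude

*Autonomous unpublished manuscript*

*MSC:* primary 49J52, 47H05; secondary 53D12

*Keywords:* $s$-lower regular function; Hypomonotone operator; Moreau envelope; Minty parametrization; Symplectic homeomorphism

**Abstract.** Let $f$ be an $s$-lower regular function on a Hilbert space $H$, with $0<s<1$. The resolvents of $\partial f$ may all be multivalued. We show that the part of the graph of $\partial f$ where the subgradients have norm less than a given bound is nevertheless the image of an open subset of $H\times\{0\}$ under a symplectic homeomorphism of $H\times H$. This homeomorphism and its inverse are Hölder continuous on bounded sets with every exponent less than $s$. No exponent greater than $s$ is possible in general. The whole graph of a maximal $(r,1+s)$-hypomonotone operator on $H$ is straightened with the same regularity, by a homeomorphism which need not be symplectic.

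## 1. Introduction

Consider a real Hilbert space $H$ and a proper lower semicontinuous function $f:H\to\mathbb R\cup\{+\infty\}$. When $f$ is convex, its Moreau envelope $e_\lambda f$ (see Section 2.2) provides coordinates in which the graph of $\partial f$ is flat. Indeed,

$$(z,u)\mapsto\big(z-\lambda(u+\nabla e_\lambda f(z)),\;u+\nabla e_\lambda f(z)\big)\tag{1.1}$$

is a bi-Lipschitz symplectic transformation of $H\times H$ which carries $H\times\{0\}$ onto $\operatorname{gph}\partial f$. Its restriction to $H\times\{0\}$ is the parametrization of G.J. Minty [16].

R.T. Rockafellar [21] based a second-order theory on this Lipschitz manifold structure. R.A. Poliquin and R.T. Rockafellar [18] obtained the structure locally for subdifferentially continuous *prox-regular functions* on $\mathbb R^n$, and F. Bernard and L. Thibault [3] carried the underlying properties of Moreau envelopes over to Hilbert spaces. M.-C. Arnaud [1] proved that, on a compact manifold, the superdifferential of a semiconcave function with linear modulus forms a Lipschitz Lagrangian submanifold. All these results rest on a one-sided quadratic estimate.

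Without such an estimate, D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis [9] found an analogue of Minty's theorem for semialgebraic functions, around a dense set of points of the graph. V. Humilière, R. Leclercq and S. Seyfaddini [11] observed that the graph of the derivative of a $\mathcal C^1$ function is locally flattened by a symplectic homeomorphism. I. Kecis and L. Thibault [14,15] studied the *$s$-lower regular functions* and the *$(r,1+s)$-hypomonotone operators*, for which the one-sided estimate has order $1+s$. Their theorems on single-valued resolvents require a modulus of convexity of power type $1+s$, hence $s\ge1$.

We ask what remains of (1.1) when $0<s<1$. Both usual ways of flattening the graph then break down. The translation $(x,u)\mapsto(x,u+\nabla f(x))$ requires $f$ to be smooth, and the mapping $(x,v)\mapsto x+\lambda v$ may fail to be injective on every open part of the graph, for every $\lambda>0$.

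We prove that a substitute for (1.1) always exists. Let $f$ be $s$-lower regular on an open convex set $\mathcal O\subset H$, with $0<s<1$, and let $R>0$. Then there are an open set $U\subset H$ and a symplectic homeomorphism $\Psi$ of $H\times H$ such that

$$\Psi(U\times\{0\})=\{(x,v):x\in\mathcal O,\ v\in\partial f(x),\ \|v\|<R\}.$$

At distances $t\le 1$, both $\Psi$ and $\Psi^{-1}$ have the modulus of continuity $Kt^s\exp\big(K\sqrt{\log(1/t)}\big)$, with $K$ independent of the dimension. The power $s$ cannot be increased. The construction also gives a Minty theorem for hypomonotone operators, a stability theorem for subdifferential graphs, and tubular neighborhoods for a class of sets whose reach may be zero.

Passing to the limit through approximations at successive scales is the scheme of the topological disk theorem of E.R. Reifenberg [20] (see also [7]). There the successive mappings are close to isometries. Here the corners of the graph persist at all scales, and the distortion of each step is not small. The inverse mappings converge because the steps are taken at widely separated scales and are controlled in an increasing sequence of norms.

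Section 2 collects definitions and elementary estimates. In Section 3, we characterize maximal $(r,1+s)$-hypomonotone operators and approximate them by operators with single-valued resolvents. Section 4 contains the straightening theorems, and the last section shows that the exponent is optimal.

## 2. Preliminaries

In all that follows, $H\neq\{0\}$ is a real Hilbert space and

$$0<s<1,\qquad \sigma:=1+s,\qquad \gamma:=\frac{s}{1-s}.$$

The letter $C$ denotes positive constants depending only on $s$. For $\lambda>0$ and $p=(x,v)\in H\times H$, we put

$$m_\lambda(p):=x+\lambda v,\qquad N_\lambda(p):=\max\{\|x\|/\lambda,\|v\|\}.$$

Thus $\|m_\lambda(p)\|\le2\lambda N_\lambda(p)$. The Hausdorff distance for the norm $N_\lambda$ is denoted by $d_\lambda$.

Whenever a real $r>0$ has been fixed, we write $a(\lambda):=r^{1/(1-s)}\lambda^\gamma$. Distinguishing the cases $t\ge\lambda a(\lambda)$ and $t\le\lambda a(\lambda)$ gives

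$$rt^\sigma\le\frac{t^2}{\lambda}+\lambda a(\lambda)^2\quad\text{for all }t\ge0.\tag{2.1}$$

### 2.1. $s$-lower regular and paraconvex functions

The symbol $\partial$ stands for the Clarke subdifferential [5]. It contains the Fréchet subdifferential and is nonempty for locally Lipschitz functions. It obeys the sum rule $\partial(f+g)\subset\partial f+\partial g$ when $g$ is locally Lipschitz.

**Definition 2.1** (See [14,15]). Let $\mathcal O\subset H$ be an open convex set meeting $\operatorname{dom}f$. The function $f:H\to\mathbb R\cup\{+\infty\}$ is *$s$-lower regular* on $\mathcal O$ with coefficient $c>0$ if it is lower semicontinuous on $\mathcal O$ and

$$f(y)\ge f(x)+\langle v,y-x\rangle-c(1+\|v\|)\|y-x\|^\sigma\tag{2.2}$$

for all $x,y\in\mathcal O$ and $v\in\partial f(x)$. For $R>0$, its *truncated graph* is

$$\Gamma_R(f):=\{(x,v):x\in\mathcal O,\ v\in\partial f(x),\ \|v\|<R\}.$$

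We call $g:H\to\mathbb R$ *paraconvex with coefficient $c>0$* if it is locally Lipschitz and

$$g((1-t)x+ty)\le(1-t)g(x)+tg(y)+ct(1-t)\|x-y\|^\sigma\tag{2.3}$$

for all $x,y\in H$ and $t\in[0,1]$. This class appears under various names in [4,6,13,23]. By (2.3), the Clarke directional derivative satisfies $g^\circ(x;h)\le g(x+h)-g(x)+c\|h\|^\sigma$. Hence

$$v\in\partial g(x)\iff g(y)\ge g(x)+\langle v,y-x\rangle-c\|y-x\|^\sigma\ \text{ for all }y\in H.\tag{2.4}$$

In particular, $g$ is $s$-lower regular on $H$ and $\operatorname{gph}\partial g$ is closed.

### 2.2. Hypomonotone operators and Moreau envelopes

Following [14], an operator $T:H\rightrightarrows H$ is *$(r,\sigma)$-hypomonotone*, where $r>0$, if

$$\langle v-w,x-y\rangle\ge-r\|x-y\|^\sigma\quad\text{for all }(x,v),(y,w)\in\operatorname{gph}T.$$

It is *maximal* if no point can be added to its graph without losing this property. Its graph is then nonempty and closed. By (2.4), the subdifferential of a paraconvex function with coefficient $c$ is $(2c,\sigma)$-hypomonotone.

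For $k\ge 0$, an operator $M$ is *maximal $k$-hypomonotone* if $M+kI$ is maximal monotone. This property persists when $k$ increases. We refer to [2] for monotone operators. The Moreau envelope of $g$ is

$$e_\lambda g(z):=\inf_{y\in H}\Big(g(y)+\frac1{2\lambda}\|y-z\|^2\Big).$$

**Lemma 2.1.** *Let $\lambda>0$.*

(a) *If $p=(x,v)$ and $q=(y,w)$ satisfy $\langle v-w,x-y\rangle\ge-\frac1{2\lambda}\|x-y\|^2-\eta$ with $\eta\ge0$, then*

$$N_\lambda(p-q)\le\frac2\lambda\|m_\lambda(p-q)\|+\sqrt{2\eta/\lambda}.$$

(b) *If $M$ is maximal $\frac1{2\lambda}$-hypomonotone, then $m_\lambda$ is a bijection from $\operatorname{gph}M$ onto $H$. Its inverse has the form $z\mapsto(z-\lambda Y_\lambda^M(z),Y_\lambda^M(z))$, where $Y_\lambda^M$ is $\frac1\lambda$-Lipschitz.*

(c) *If $g:H\to\mathbb R$ is continuous and $g+\frac1{4\lambda}\|\cdot\|^2$ is convex, then* (b) *applies to $\partial g$, and $Y_\lambda^{\partial g}=\nabla e_\lambda g$.*

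**Proof.** Under the assumption of (a), expanding the square gives

$$\lambda^2\|v-w\|^2\le\|m_\lambda(p-q)\|^2+2\lambda\eta.$$

Since $\|x-y\|\le\|m_\lambda(p-q)\|+\lambda\|v-w\|$, (a) follows. The case $\eta=0$ yields the injectivity and the Lipschitz bound in (b). Surjectivity follows from Minty's theorem, because $I+\lambda M=\frac12I+\lambda(M+\frac1{2\lambda}I)$.

In (c), $\partial g+\frac1{2\lambda}I$ is the subdifferential of a continuous convex function, so it is maximal monotone. Put $Y:=Y_\lambda^{\partial g}$. By convexity, the infimum defining $e_\lambda g(z)$ is attained at $z-\lambda Y(z)$. Hence

$$e_\lambda g(z')-e_\lambda g(z)\le\langle Y(z),z'-z\rangle+\frac1{2\lambda}\|z'-z\|^2.$$

Exchanging $z$ and $z'$ and using the continuity of $Y$ gives $\nabla e_\lambda g=Y$. □

### 2.3. Symplectic homeomorphisms

A function $E:H\times H\to\mathbb R$ with globally Lipschitz gradient generates the Hamiltonian flow $\dot x=-\nabla_vE$, $\dot v=\nabla_xE$. We call its time-one map *elementary*. Elementary maps are bi-Lipschitz.

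**Definition 2.2.** A homeomorphism $\Psi$ of $H\times H$ is *symplectic* if there are finite compositions $\Psi_j$ of elementary maps such that $\Psi_j\to\Psi$ and $\Psi_j^{-1}\to\Psi^{-1}$ uniformly on $H\times H$.

Such homeomorphisms are uniformly continuous and form a group. When $H=\mathbb R^n$, mollification of the Hamiltonians and Gronwall's lemma show that $\Psi$ is a uniform limit of smooth symplectic diffeomorphisms. It is then a symplectic homeomorphism in the usual sense [11], and it preserves Lebesgue measure.

**Definition 2.3.** A homeomorphism $\Psi$ of $H\times H$ is *almost $s$-bi-Hölderian* with constant $K$ if

$$\|\Psi^{\pm1}(p)-\Psi^{\pm1}(q)\|\le Kt^s\exp\big(K\sqrt{\log(1/t)}\big)$$

whenever $0<t\le1$ and $\|p-q\|\le t$.

Cutting segments into equal pieces shows that, up to the value of $K$, this property is preserved by equivalent norms and by composition with bi-Lipschitz homeomorphisms. It implies that $\Psi$ and $\Psi^{-1}$ are $\theta$-Hölderian on bounded sets for every $0<\theta<s$.

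The next lemma describes one step of our construction.

**Lemma 2.2.** *Let $M,M'$ be maximal $\frac1{2\lambda}$-hypomonotone, let $G:=Y_\lambda^{M'}-Y_\lambda^M$, and define*

$$S(x,v):=\big(x-\lambda G(x+\lambda v),\;v+G(x+\lambda v)\big).$$

*Then $S$ is a bijection of $H\times H$ which maps $\operatorname{gph}M$ onto $\operatorname{gph}M'$ and fixes their common points. Moreover, for all $p,q$,*

$$N_\lambda(S^{\pm1}p-S^{\pm1}q)\le5N_\lambda(p-q),$$

$$N_\lambda(S^{\pm1}p-p)\le\sup\|G\|\le3\,d_\lambda(\operatorname{gph}M,\operatorname{gph}M').$$

*If $M=\partial g$ and $M'=\partial h$, with $g,h$ as in Lemma* 2.1(c), *then $S$ is elementary.*

**Proof.** The mapping $S$ preserves $m_\lambda$, so its inverse is obtained by replacing $G$ with $-G$. The assertions on the graphs follow from Lemma 2.1(b). The first estimate holds because $G$ is $\frac2\lambda$-Lipschitz.

For the second, note that $N_\lambda(S^{\pm1}p-p)=\|G(m_\lambda(p))\|$. Given $z\in H$, take $p=(x,v)\in\operatorname{gph}M$ with $m_\lambda(p)=z$. For every $q=(y,w)\in\operatorname{gph}M'$,

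$$\|G(z)\|\le\|Y_\lambda^{M'}(z)-Y_\lambda^{M'}(m_\lambda(q))\|+\|w-v\|\le3N_\lambda(p-q).$$

In the last case, $S$ is the time-one map of $E(x,v):=(e_\lambda h-e_\lambda g)(x+\lambda v)$. □

## 3. Approximation of hypomonotone operators

We begin with an approximate extension lemma. For finite families, its proof is an argument of the type used by H. Debrunner and P. Flor [8] and by G.J. Minty [17]. The additional error term accounts for the lack of compactness.

**Lemma 3.1.** *Let $(x_i,v_i)_{i\in\mathcal I}$ be a nonempty family in $H\times H$, and let reals $\eta_i\ge0$ satisfy*

$$\langle v_i-v_l,x_i-x_l\rangle+r\|x_i-x_l\|^\sigma\ge-\eta_i-\eta_l\quad\text{for all }i,l.$$

*For every $z\in H$ and $\lambda>0$, there is $(x,v)$ with $x+\lambda v=z$ and*

$$\langle v_i-v,x_i-x\rangle+r\|x_i-x\|^\sigma\ge-\eta_i-\lambda a(\lambda)^2\quad\text{for all }i.$$

**Proof.** Put

$$A_i(x):=\langle v_i-\lambda^{-1}(z-x),x_i-x\rangle+r\|x_i-x\|^\sigma+\eta_i.$$

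Since $\sigma<2$, each closed set $\{A_i\ge0\}$ is bounded.

By Schoenberg's theorem [24], $\sum_{k,l}\alpha_k\alpha_l\|y_k-y_l\|^\sigma\le0$ for finite families $y_k\in H$ and $\alpha_k\in\mathbb R$ with $\sum_k\alpha_k=0$. Let $x=\sum_it_ix_i$ be a finite convex combination. We apply this inequality with the weights $t_i$ at $x_i$ and $-1$ at $x$, and obtain

$$\begin{aligned}\sum_it_iA_i(x)&=\frac12\sum_{i,l}t_it_l\langle v_i-v_l,x_i-x_l\rangle+\sum_it_i\big(r\|x_i-x\|^\sigma+\eta_i\big)\\&\ge r\sum_it_i\|x_i-x\|^\sigma-\frac r2\sum_{i,l}t_it_l\|x_i-x_l\|^\sigma\ge0.\end{aligned}$$

By the Knaster–Kuratowski–Mazurkiewicz lemma, the sets $\{A_i\ge0\}$ have the finite intersection property. There is therefore a bounded net $(y_\alpha)$ such that, for each $i$, eventually $A_i(y_\alpha)\ge0$. Passing to a subnet, assume that $y_\alpha\to x$ weakly and $\|y_\alpha-x\|\to d$. With $v:=(z-x)/\lambda$, we get

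$$\begin{aligned}0&\le\langle v_i-v,x_i-x\rangle-\frac{d^2}\lambda+r\big(\|x_i-x\|^2+d^2\big)^{\sigma/2}+\eta_i\\&\le A_i(x)+rd^\sigma-\frac{d^2}\lambda.\end{aligned}$$

The conclusion follows from (2.1). □

The following proposition replaces the surjectivity criterion of Minty.

**Proposition 3.1.** *An $(r,\sigma)$-hypomonotone operator $T$ is maximal if and only if its graph is closed and*

$$\operatorname{dist}\big(z,(I+\lambda T)(H)\big)\le\frac{8}{1-2^{-\gamma}}\,\lambda a(\lambda)\quad\text{for all }z\in H,\ \lambda>0.\tag{3.1}$$

**Proof.** Suppose that $T$ is maximal, and fix $z$ and $\lambda$. Put $\mu_j:=2^{-j}\lambda$ and $\eta_j:=\mu_ja(\mu_j)^2$. We construct points $p_j=(x_j,v_j)$ such that

$$\langle w-v_j,y-x_j\rangle+r\|y-x_j\|^\sigma\ge-\eta_j\quad\text{for all }(y,w)\in\operatorname{gph}T.\tag{3.2}$$

Lemma 3.1 gives such a $p_0$ with $m_\lambda(p_0)=z$.

Once $p_j$ is known, consider the family formed by the points of $\operatorname{gph}T$, with error $0$, and by $p_j$, with error $\eta_j$. Apply the lemma with the parameter $\mu_{j+1}$ at the point $m_{\mu_{j+1}}(p_j)$. The resulting point $p_{j+1}$ satisfies (3.2) at rank $j+1$. With $t:=\|x_{j+1}-x_j\|$, it also satisfies $\|v_{j+1}-v_j\|=t/\mu_{j+1}$ and, by (2.1),

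$$\frac{2t^2}{\mu_j}\le rt^\sigma+\eta_j+\eta_{j+1}\le\frac{t^2}{\mu_j}+3\eta_j.$$

Hence $t\le2\mu_ja(\mu_j)$, so

$$N_\lambda(p_{j+1}-p_j)\le4a(\mu_j)=4\cdot2^{-\gamma j}a(\lambda).$$

The sequence converges to some $p$, which belongs to $\operatorname{gph}T$ by (3.2) and maximality. The inequality $\|m_\lambda(p)-z\|\le2\lambda N_\lambda(p-p_0)$ now gives (3.1).

Conversely, suppose that the graph is closed and (3.1) holds. Let $p$ be a point which can be added to the graph. Choose $q_\lambda\in\operatorname{gph}T$ with $\|m_\lambda(p-q_\lambda)\|\le C\lambda a(\lambda)$. By (2.1) with $2\lambda$ in place of $\lambda$, and by Lemma 2.1(a), we have $N_\lambda(p-q_\lambda)\le Ca(\lambda)$. Thus $q_\lambda\to p$ as $\lambda\downarrow0$, and $p\in\operatorname{gph}T$. □

For a paraconvex function $g$, we use the *proximal hull* (see [22])

$$g_\lambda:=-e_{2\lambda}(-e_{2\lambda}g).$$

It is the supremum of the minorants of $g$ of the form $\alpha-\frac1{4\lambda}\|\cdot-z\|^2$.

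**Proposition 3.2.** *Assume one of the following:*

(i) *$T$ is maximal $(r,\sigma)$-hypomonotone;*

(ii) *$T=\partial g$, where $g$ is paraconvex with coefficient $c$, and $r:=2c$.*

*Then, for every $\lambda>0$, there is a maximal $\frac1{2\lambda}$-hypomonotone operator $M_\lambda$ such that*

$$d_\lambda(\operatorname{gph}M_\lambda,\operatorname{gph}T)\le Ca(\lambda).\tag{3.3}$$

*In case* (ii), *$g_\lambda$ satisfies the assumptions of Lemma* 2.1(c), *and we may take $M_\lambda=\partial g_\lambda$.*

**Proof.** Put $\eta:=\lambda a(2\lambda)^2$.

**Step 1.** We find $M_\lambda$ such that

$$\langle v-w,x-y\rangle\ge-\frac1{2\lambda}\|x-y\|^2-\eta\tag{3.4}$$

for all $(x,v)\in\operatorname{gph}T$ and $(y,w)\in\operatorname{gph}M_\lambda$.

In case (i), let $\Sigma$ be the graph of $T+\frac1{2\lambda}I$. By (2.1), any two points $(x,u),(x',u')$ of $\Sigma$ satisfy $\langle u-u',x-x'\rangle\ge-2\eta$. We absorb this error by the standard device of adding orthogonal directions. If $(\mathbf e_p)$ is the canonical basis of $\ell^2(\Sigma)$, the mapping

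$$(x+u,\,2\sqrt\eta\,\mathbf e_p)\mapsto x-u,\qquad p=(x,u)\in\Sigma,$$

is nonexpansive on a subset of the Hilbert sum $H\oplus\ell^2(\Sigma)$. By the Kirszbraun–Valentine theorem [25], it has a nonexpansive extension $V:H\oplus\ell^2(\Sigma)\to H$. The pairs

$$(y,u'):=\tfrac12\big(z+V(z,0),\;z-V(z,0)\big),\qquad z\in H,$$

form the graph of a maximal monotone operator. For such a pair and $(x,u)\in\Sigma$,

$$\|(x-u)-(y-u')\|^2\le\|(x+u)-(y+u')\|^2+4\eta,$$

that is, $\langle u-u',x-y\rangle\ge-\eta$. Subtracting $\frac1{2\lambda}I$ from this operator gives $M_\lambda$.

In case (ii), let $v\in\partial g(x)$. By (2.1), $ct^\sigma\le t^2/(4\lambda)+\eta$. Thus (2.4) and the definition of $g_\lambda$ give

$$g(y)\ge g_\lambda(y)\ge g(x)+\langle v,y-x\rangle-\frac1{4\lambda}\|y-x\|^2-\eta\quad\text{for all }y.\tag{3.5}$$

The function $g_\lambda+\frac1{4\lambda}\|\cdot\|^2$ is therefore finite. It is also convex and lower semicontinuous, hence continuous. For $w\in\partial g_\lambda(y)$, we have

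$$g(x)\ge g_\lambda(x)\ge g_\lambda(y)+\langle w,x-y\rangle-\frac1{4\lambda}\|x-y\|^2.$$

Together with (3.5), this yields (3.4).

**Step 2.** Every $z\in H$ is within distance $C\lambda a(\lambda)$ of $m_\lambda(\operatorname{gph}T)$.

In case (i), this is Proposition 3.1. In case (ii), the function $g+\frac1{2\lambda}\|\cdot-z\|^2$ is bounded from below by (2.4). Ekeland's principle and the sum rule give points $(x,v)\in\operatorname{gph}\partial g$ with $\|v+(x-z)/\lambda\|$ arbitrarily small.

**Step 3.** By (3.4) and Lemma 2.1(a),

$$N_\lambda(p-q)\le\frac2\lambda\|m_\lambda(p-q)\|+\sqrt2\,a(2\lambda)$$

for $p\in\operatorname{gph}T$ and $q\in\operatorname{gph}M_\lambda$. Given $p$, Lemma 2.1(b) provides $q$ with $m_\lambda(p-q)=0$. Given $q$, Step 2 provides $p$ with $\|m_\lambda(p-q)\|\le C\lambda a(\lambda)$. This proves (3.3). □

## 4. Straightening of the graph

We first carry an approximating graph onto the graph of $T$. In case (ii), we always take $M_\mu=\partial g_\mu$.

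**Proposition 4.1.** *Let $T$ and $(M_\mu)_{\mu>0}$ be as in Proposition* 3.2. *Fix $\lambda>0$ and put $a:=a(\lambda)$. There is a homeomorphism $\Phi$ of $H\times H$ with the following properties:*

(a) *$\Phi(\operatorname{gph}M_\lambda)=\operatorname{gph}T$, and $\Phi$ fixes every point common to all the sets $\operatorname{gph}M_\mu$;*

(b) *$N_\lambda(\Phi^{\pm1}p-p)\le Ca$ for all $p$;*

(c) *if $0<t\le1$ and $N_\lambda(p-q)\le at$, then*

$$N_\lambda(\Phi^{\pm1}p-\Phi^{\pm1}q)\le Ca\,t^s\exp\big(C\sqrt{\log(1/t)}\big);$$

(d) *in case* (ii), *$\Phi$ is symplectic.*

**Proof.** For $j\ge0$, put

$$\lambda_j:=2^{-j^2}\lambda,\qquad\Sigma_j:=\operatorname{gph}M_{\lambda_j},\qquad|\cdot|_j:=N_{\lambda_j}.$$

For $j\ge1$, these norms satisfy

$$|\cdot|_{j-1}\le|\cdot|_j\le2^{2j-1}|\cdot|_{j-1},\qquad|\cdot|_j\le2^{j^2}|\cdot|_0.\tag{4.1}$$

**Step 1. The successive mappings.** Both $M_{\lambda_{j-1}}$ and $M_{\lambda_j}$ are maximal $\frac1{2\lambda_j}$-hypomonotone. Let $S_j$ be the mapping associated with them by Lemma 2.2, with parameter $\lambda_j$. By (3.3) and (4.1),

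$$d_{\lambda_j}(\Sigma_{j-1},\Sigma_j)\le Ca\big(2^{2j-1}2^{-\gamma(j-1)^2}+2^{-\gamma j^2}\big).$$

Consequently $S_j(\Sigma_{j-1})=\Sigma_j$, and

$$|S_j^{\pm1}p-S_j^{\pm1}q|_j\le5|p-q|_j,\qquad|S_j^{\pm1}p-p|_j\le b_j,\tag{4.2}$$

where $b_j:=Ca\,4^{(1+\gamma)j}2^{-\gamma j^2}$.

Put $\Phi_0:=\mathrm{id}$ and $\Phi_j:=S_j\circ\Phi_{j-1}$. Induction using (4.1) and (4.2) gives

$$|\Phi_jp-\Phi_jq|_j\le5^j2^{j^2}|p-q|_0,\qquad|\Phi_j^{-1}p-\Phi_j^{-1}q|_0\le5^j|p-q|_j.\tag{4.3}$$

The second estimate has no factor $2^{j^2}$, because undoing the mappings takes us to smaller and smaller norms. By (4.1) and (4.3), both $\Phi_j$ and $\Phi_j^{-1}$ are $5^j2^{j^2}$-Lipschitz for $|\cdot|_0$.

**Step 2. Convergence.** We have $|\Phi_jp-\Phi_{j-1}p|_0\le b_j$. Since $\Phi_j^{-1}=\Phi_{j-1}^{-1}\circ S_j^{-1}$, the second estimate in (4.3) also gives

$$|\Phi_j^{-1}p-\Phi_{j-1}^{-1}p|_0\le5^{j-1}|S_j^{-1}p-p|_{j-1}\le5^{j-1}b_j.$$

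Let $Q:=5\cdot4^{1+\gamma}$. From $(j+k)^2\ge j^2+k^2$ we obtain

$$\varepsilon_j:=\sum_{i>j}5^ib_i\le Ca\,Q^j2^{-\gamma j^2}\sum_{k\ge1}Q^k2^{-\gamma k^2}\le Ca\,Q^j2^{-\gamma j^2}.$$

Thus $\Phi_j$ and $\Phi_j^{-1}$ converge uniformly to continuous mappings $\Phi$ and $\Phi'$, with errors at most $\varepsilon_j$. Passing to the limit in $\Phi_j\circ\Phi_j^{-1}=\Phi_j^{-1}\circ\Phi_j=\mathrm{id}$ shows that $\Phi'=\Phi^{-1}$.

The bound $\varepsilon_0\le Ca$ proves (b). In case (ii), every $S_j$ is elementary, which proves (d).

**Step 3. The modulus of continuity.** Let $|p-q|_0\le at$ with $0<t\le1$. Choose $j\ge0$ such that

$$2^{-(1+\gamma)(j+1)^2}<t\le2^{-(1+\gamma)j^2}.$$

Then

$$|\Phi^{\pm1}p-\Phi^{\pm1}q|_0\le5^j2^{j^2}at+2\varepsilon_j\le Ca\,Q^j2^{-\gamma j^2}.$$

Since $\gamma/(1+\gamma)=s$, we have $2^{-\gamma j^2}\le2^{\gamma(2j+1)}t^s$. As $j\le\sqrt{\log_2(1/t)}$, assertion (c) follows.

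**Step 4. The image.** If $p\in\Sigma_0$, then $\Phi_jp\in\Sigma_j$. By (3.3) and the closedness of $\operatorname{gph}T$, the limit $\Phi p$ belongs to $\operatorname{gph}T$.

Conversely, let $q\in\operatorname{gph}T$. By (3.3), there are $q_j\in\Sigma_j$ with $q_j\to q$. The points $\Phi_j^{-1}q_j$ lie in the closed set $\Sigma_0$ and converge to $\Phi^{-1}q$. Finally, a point common to all the $\Sigma_j$ is fixed by every $S_j$. This proves (a). □

We can now state the global result.

**Theorem 4.1.** *Let $H$ be a Hilbert space and $0<s<1$.*

(a) *If $T$ is maximal $(r,1+s)$-hypomonotone, there is an almost $s$-bi-Hölderian homeomorphism $\Psi$ of $H\times H$, with constant depending only on $r$ and $s$, such that $\Psi(H\times\{0\})=\operatorname{gph}T$.*

(b) *If $g$ is paraconvex with coefficient $c$, the same conclusion holds for $T=\partial g$ and $r=2c$, with $\Psi$ symplectic. Further, $\Psi(x,0)=(x,0)$ for every global minimizer $x$ of $g$.*

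**Proof.** Choose $\lambda$ with $a(\lambda)=1$. Put $Y:=Y_\lambda^{M_\lambda}$ and

$$L(z,u):=\big(z-\lambda(u+Y(z)),\;u+Y(z)\big).$$

This is a bi-Lipschitz homeomorphism, with constants depending only on $\lambda$, which maps $H\times\{0\}$ onto $\operatorname{gph}M_\lambda$. With $\Phi$ from Proposition 4.1, the mapping $\Psi:=\Phi\circ L$ has the required image and regularity.

In (b), $L$ is the composition of the elementary maps generated by $e_\lambda g_\lambda(x)$ and $\frac\lambda2\|v\|^2$, so $\Psi$ is symplectic. If $x$ minimizes $g$, then for every $\mu>0$,

$$g(x)-\frac1{4\mu}\|\cdot-x\|^2\le g_\mu\le g.$$

Hence $0\in\partial g_\mu(x)$ for every $\mu$, and both $L$ and $\Phi$ fix $(x,0)$. □

Choosing the initial scale differently shows that uniformly close functions have graphs which differ by a small symplectic homeomorphism.

**Corollary 4.1.** *Let $g,h$ be paraconvex with coefficient $c$, and let $|g-h|\le\delta$ on $H$, where $\delta>0$. There is a symplectic homeomorphism $\Theta=(\Theta_1,\Theta_2)$ which maps $\operatorname{gph}\partial g$ onto $\operatorname{gph}\partial h$ and satisfies, on all of $H\times H$,*

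$$\|\Theta_1(x,v)-x\|\le C\Big(\frac\delta c\Big)^{\frac1{1+s}},\qquad\|\Theta_2(x,v)-v\|\le Cc\Big(\frac\delta c\Big)^{\frac s{1+s}}.$$

**Proof.** With $r=2c$, choose $\lambda$ such that $\lambda a(\lambda)^2=\delta$. Then $\lambda a(\lambda)=(\delta/r)^{1/\sigma}$ and $a(\lambda)=r(\delta/r)^{s/\sigma}$.

The function $\chi:=e_\lambda h_\lambda-e_\lambda g_\lambda$ satisfies $|\chi|\le\delta$ and has a $\frac2\lambda$-Lipschitz gradient. Therefore

$$\frac\lambda4\|\nabla\chi(z)\|^2\le\chi(z)-\chi\Big(z-\frac\lambda2\nabla\chi(z)\Big)\le2\delta,$$

so $\|\nabla\chi\|\le\sqrt8\,a(\lambda)$. Let $S$ be given by Lemma 2.2 for $\partial g_\lambda$ and $\partial h_\lambda$, and let $\Phi_g,\Phi_h$ be given by Proposition 4.1. Each factor of $\Theta:=\Phi_h\circ S\circ\Phi_g^{-1}$ is symplectic and moves points by at most $Ca(\lambda)$ in the norm $N_\lambda$. □

To treat extended real-valued functions and the factor $1+\|v\|$ in (2.2), we need one more lemma.

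**Lemma 4.1.** *Let $f$ be $s$-lower regular on $\mathcal O$ with coefficient $c$, and suppose that $\Gamma_R(f)\ne\emptyset$. There is a paraconvex function $g$, with coefficient $Cc(1+R)$, such that $\Gamma_R(f)$ is a relatively open subset of $\operatorname{gph}\partial g$. Every minimizer of $f$ over $\mathcal O$ minimizes $g$ over $H$.*

**Proof.** **Step 1. Construction of $g$.** Put $c_1:=c(1+R)$ and, for $(x,v)\in\Gamma_R(f)$,

$$\varphi_{x,v}(y):=f(x)+\langle v,y-x\rangle-2c_1\|y-x\|^\sigma.$$

Define

$$g:=\max\Big\{\inf_{\mathcal O}f,\ \sup_{(x,v)\in\Gamma_R(f)}\varphi_{x,v}\Big\},$$

where the constant $\inf_{\mathcal O}f$ may be $-\infty$. Fix $x_0\in\mathcal O\cap\operatorname{dom}f$. From (2.2) at $y=x_0$ and the inequality $\|x-x_0\|^\sigma\le2\|x-y\|^\sigma+2\|y-x_0\|^\sigma$, we obtain

$$\varphi_{x,v}(y)\le f(x_0)+R\|y-x_0\|+2c_1\|y-x_0\|^\sigma\quad\text{for all }y\in H.$$

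Thus $g$ is finite and bounded on bounded sets.

The gradient of $\|\cdot\|^\sigma$ is $s$-Hölderian on $H$, with a constant depending only on $s$. Hence all the $\varphi_{x,v}$, and therefore $g$, satisfy (2.3) with a coefficient $c_2=Cc_1$. In particular, for $\|h\|=1$ and $0\le t\le1$,

$$g(y+th)-g(y)\le t\big(g(y+h)-g(y)+c_2\big).$$

So $g$ is locally Lipschitz, hence paraconvex.

By (2.2), $g\le f$ on $\mathcal O$, which gives the assertion on minimizers. For $(x,v)\in\Gamma_R(f)$, the differentiable minorant $\varphi_{x,v}$ touches $g$ at $x$. Hence $g(x)=f(x)$ and $v\in\partial g(x)$.

**Step 2. Openness.** Fix $(\bar x,\bar v)\in\Gamma_R(f)$ and a closed ball $B\subset\mathcal O$ of radius $\delta>0$ centered at $\bar x$. For $(y,w)\in\operatorname{gph}\partial g$, define on $B$

$$\psi(u):=f(u)-\langle w,u-y\rangle+3c_2\|u-y\|^\sigma.$$

By (2.4) and $g\le f$,

$$\psi(u)\ge g(y)+2c_2\|u-y\|^\sigma.\tag{4.4}$$

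Put $\beta:=\big((\psi(\bar x)-g(y))/(2c_2)\big)^{1/\sigma}$. Since $f(\bar x)=g(\bar x)$ and $g$ is continuous, $\beta\to0$ as $(y,w)\to(\bar x,\bar v)$. For $(y,w)$ close enough to $(\bar x,\bar v)$, we therefore have

$$\|y-\bar x\|+\beta<\delta,\qquad\|w\|+3\sigma c_2\beta^s<R.\tag{4.5}$$

We show that every such pair belongs to $\Gamma_R(f)$.

Ekeland's principle gives $u_n\in B$ with $\psi(u_n)\le\psi(\bar x)$ which minimizes $\psi+\frac1n\|\cdot-u_n\|$ over $B$. By (4.4), $t_n:=\|u_n-y\|\le\beta$, so $u_n$ is interior to $B$. The sum rule provides $v_n\in\partial f(u_n)$ with

$$\big\|v_n-w+3\sigma c_2\,t_n^{s-1}(u_n-y)\big\|\le\frac1n,$$

the last term inside the norm being zero when $t_n=0$. By (4.5), $(u_n,v_n)\in\Gamma_R(f)\subset\operatorname{gph}\partial g$ for large $n$. The hypomonotonicity of $\partial g$ then yields

$$-2c_2t_n^\sigma\le\langle v_n-w,u_n-y\rangle\le-3\sigma c_2t_n^\sigma+\frac{t_n}n.$$

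Hence $u_n\to y$ and $v_n\to w$. Lower semicontinuity gives $f(y)\le\lim f(u_n)=g(y)<+\infty$. Passing to the limit in (2.2) at $(u_n,v_n)$, we find

$$f(u)\ge f(y)+\langle w,u-y\rangle-c_1\|u-y\|^\sigma\quad\text{for all }u\in\mathcal O.$$

Thus $w\in\partial f(y)$, and $(y,w)\in\Gamma_R(f)$ by (4.5). □

This leads to the result announced in the introduction.

**Theorem 4.2.** *Let $H$ be a Hilbert space and $0<s<1$. Let $f:H\to\mathbb R\cup\{+\infty\}$ be $s$-lower regular with coefficient $c$ on an open convex set $\mathcal O$. For every $R>0$, there are an open set $U\subset H$ and a symplectic homeomorphism $\Psi$ of $H\times H$ such that:*

(a) *$\Psi(U\times\{0\})=\Gamma_R(f)$;*

(b) *$\Psi$ is almost $s$-bi-Hölderian, with constant depending only on $s$, $c$ and $R$;*

(c) *every minimizer $x$ of $f$ over $\mathcal O$ belongs to $U$ and satisfies $\Psi(x,0)=(x,0)$.*

**Proof.** If $\Gamma_R(f)$ is empty, then $f$ has no minimizer over $\mathcal O$, and we take $U=\emptyset$ and $\Psi=\mathrm{id}$.

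Otherwise, apply Theorem 4.1(b) to the function $g$ of Lemma 4.1, and put

$$U:=\{z\in H:\Psi(z,0)\in\Gamma_R(f)\}.$$

This set is open because $\Gamma_R(f)$ is open in $\operatorname{gph}\partial g=\Psi(H\times\{0\})$. Assertions (a) and (b) follow. A minimizer $x$ of $f$ over $\mathcal O$ minimizes $g$, so $\Psi(x,0)=(x,0)\in\Gamma_R(f)$. □

**Remark 4.1.** In the open set $\{(x,v)\in\Psi(U\times H):x\in\mathcal O,\ \|v\|<R\}$, which contains $\Gamma_R(f)$, the graph of $\partial f$ coincides with $\Psi(H\times\{0\})$. When $H=\mathbb R^n$, the graph of $\partial f$ over $\mathcal O$ is thus a $\mathcal C^0$-Lagrangian submanifold in the terminology of [11].

Taking for $f$ an indicator function and $R=1$ gives a tubular neighborhood theorem. For sets of positive reach [10] and uniformly prox-regular sets [19], the corresponding homeomorphism is $(x,v)\mapsto x+\lambda v$ with $\lambda$ small.

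**Corollary 4.2.** *Let $D\subset H$ be a nonempty closed set, with Clarke normal cones $N^C(D,x)$. Suppose that*

$$\langle v,y-x\rangle\le c\|v\|\,\|y-x\|^{1+s}\quad\text{for all }x,y\in D,\ v\in N^C(D,x).$$

*There is a homeomorphism from $\{(x,v):x\in D,\ v\in N^C(D,x),\ \|v\|<1\}$ onto an open neighborhood of $D$ which sends each $(x,0)$ to $x$. It is $\theta$-Hölderian on bounded sets, together with its inverse, for every $0<\theta<s$.*

## 5. Optimality of the exponent

A classical function of Takagi–Weierstrass type shows that the power $s$ cannot be increased for $\Psi$. In finite dimensions, it cannot be increased for the inverse of a symplectic straightening either.

**Proposition 5.1.** *There is a function $f:H\to\mathbb R$ with $s$-Hölderian gradient, hence $s$-lower regular on $H$, such that:*

(a) *for every $\lambda>0$, the mapping $I+\lambda\nabla f$ is injective on no nonempty open set;*

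(b) *for $\theta>s$, there is no locally $\theta$-Hölderian homeomorphism from an open subset of $H$ onto a nonempty relatively open subset of $\operatorname{gph}\nabla f$;*

(c) *if $H=\mathbb R^n$ and $\theta>s$, no locally $\theta$-Hölderian measure-preserving homeomorphism of $\mathbb R^{2n}$ maps a nonempty relatively open subset of $\operatorname{gph}\nabla f$ into $\mathbb R^n\times\{0\}$.*

**Proof.** Choose an even integer $b$ with $b^{1-s}\ge3$, and put

$$W(t):=\sum_{i\ge0}b^{-is}\operatorname{dist}(b^it,\mathbb Z).$$

This function is bounded. Splitting the series where $b^{-i}$ is comparable to $|t-t'|$ shows that it is $s$-Hölderian.

Fix $m\ge1$ and put $t_k:=kb^{-m}/2$ for $k\in\mathbb Z$. At these points, the terms with $i>m$ vanish, and the term $i=m$ alternates between $0$ and $b^{-ms}/2$. The sum of the terms with $i<m$ has Lipschitz constant at most $b^{m(1-s)}/2$. Therefore

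$$(-1)^k\big(W(t_{k+1})-W(t_k)\big)\ge\tfrac14b^{-ms}.\tag{5.1}$$

Take orthonormal vectors $\mathbf e_1,\dots,\mathbf e_n$, where $n=\dim H$ if this is finite and $n=1$ otherwise. Define

$$f(x):=\sum_{i=1}^n\int_0^{\langle x,\mathbf e_i\rangle}W(t)\,dt.$$

(a) By (5.1) with $m$ large, the continuous function $t\mapsto t+\lambda W(t)$ is monotone on no interval, hence injective on none. It suffices to consider segments parallel to $\mathbf e_1$.

(b) Suppose that such a homeomorphism exists. The coordinate $\langle x,\mathbf e_1\rangle$ is nonconstant on the image of any ball. Restriction to a suitable segment thus gives a curve $[0,1]\to\operatorname{gph}\nabla f$, $\theta$-Hölderian with some constant $K$, whose coordinate $\langle x,\mathbf e_1\rangle$ is larger by some $\ell>0$ at the end than at the start.

For large $m$, this coordinate crosses at least $\ell b^m$ consecutive intervals $[t_k,t_{k+1}]$. By (5.1), the first hitting times of their endpoints are separated by at least $(b^{-ms}/(4K))^{1/\theta}$. Hence $b^{m(1-s/\theta)}$ stays bounded as $m\to\infty$, which contradicts $\theta>s$.

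(c) Suppose that $\Theta$ is such a homeomorphism. Choose closed cubes $P,P'$ of positive volume, with $P\subset\operatorname{int}P'$, such that $\Theta$ maps the graph over $P'$ into $\mathbb R^n\times\{0\}$. Let $Z_m$ be the set of points within distance $\sqrt n\,b^{-m}$ of this part of the graph.

For large $m$ and every $x\in P$, (5.1) and the intermediate value theorem show that the section of $Z_m$ over $x$ contains a cube of side $b^{-ms}/4$. Thus

$$\operatorname{vol}Z_m\ge4^{-n}b^{-mns}\operatorname{vol}P.$$

On the other hand, $\Theta(Z_m)$ lies within distance $O(b^{-m\theta})$ of a fixed compact subset of $\mathbb R^n\times\{0\}$. Its volume is therefore $O(b^{-mn\theta})$. Since $\Theta$ preserves measure, this contradicts $\theta>s$. □

**Remark 5.1.** Theorem 4.2 does not extend, with the same exponents, to all the uniformly convex and uniformly smooth spaces considered in [14]. Let $1<q<2$, let $q'$ be the conjugate exponent, and let $X$ be $\ell^q$ or $\ell^{q'}$. The indicator function of $\{0\}\subset X$ is $s$-lower regular for every $s$, and its truncated graph is a ball of $\{0\}\times X^*$.

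A parametrization of this ball by an open subset of $X$, $\theta$-Hölderian in both directions, would give an embedding $\Lambda$, with the same property, of a ball $B[x_0,\rho]\subset\ell^q$ into $\ell^{q'}$. The space $\ell^{q'}$ has Enflo type $2$ (see [12]). This means that, for mappings from $\{-1,1\}^n$ into it, the mean square length of the diagonals is at most a constant times $n$ times the mean square length of the edges. Applied to $\epsilon\mapsto\Lambda(x_0+\rho n^{-1/q}\epsilon)$, this keeps $n^{1-2\theta/q}$ bounded away from zero, so $\theta\le q/2$. The analogue of Theorem 4.2(a)–(b) therefore fails in $X$ when $s>q/2$.

**Remark 5.2.** We have not determined whether the factor $\exp\big(K\sqrt{\log(1/t)}\big)$ can be removed from Theorems 4.1 and 4.2, that is, whether the exponent $s$ itself is always attained.
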